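# Center Ordering in Round-Robin Fair Clustering – Tight Bounds via Chip-Firing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fair clustering algorithm FRAC$_{OE}$ lets $k$ centers pick points in round-robin fashion, and in experiments its cost barely depends on the order in which they pick. We determine how much the order can matter. For any two orderings, a center's $t$-th pick under one is at least as near as its $(t+\lfloor k/2\rfloor)$-th pick under the other. Hence, before the centers are recomputed, the ordering changes the cost by at most that of $O(k^2)$ farthest points per protected group, whatever the size of the dataset. Both bounds are tight in the plane. In dimension $k+1$, the cost bound is tight even for a uniformly random ordering. After the centers are recomputed, invariance fails in the worst case. It holds asymptotically for separated centers and independent samples from bounded densities on a ball of dimension at least two. For fair division, we show that the degree of position envy of round-robin with $k$ agents is exactly $\lfloor k/2\rfloor$, where the previous lower bound was $\lfloor\log_2 k\rfloor$.

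## KEYWORDS

Clustering; Fairness; Round-Robin; Position Envy; Chip-Firing

## 1 INTRODUCTION

When clusters decide which office, school or service a person receives, the outcome should not hinge on an arbitrary choice inside the algorithm. Group fair clustering [2, 6] controls how each protected group is spread over the clusters, but an algorithm that enforces it may introduce such choices.

Gupta et al. [8, 9] introduced $\boldsymbol\tau$-ratio fairness, under which every cluster gets a prescribed share of every group. Their algorithm FRAC$_{OE}$ enforces it by drawing one random ordering of the centers and letting them take turns picking their nearest free point. They tried 100 orderings for $k=10$ and reported that the cost is invariant. We ask whether there is a theorem behind this observation.

There are two reasons for doubt. First, with a single round the procedure is greedy metric matching, where the order can change the cost by a factor exponential in $k$ [10] (see [5] for random orders). Any useful invariance must therefore be additive. Second, the ordering acts again in every round, so its effect could accumulate as the dataset grows.

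The closest work is in fair division. Mahara et al. [11] define the *degree of position envy* of a mechanism as the number of goods that must be removed from an agent's bundle under one ordering so that she does not prefer it to her bundle under another. For round-robin with $k$ agents, they show that it is at most $1$ for $k\le3$, and at least $\lfloor\log_2k\rfloor$ given enough goods. For $k\ge4$, we know of no earlier upper bound independent of the number of goods. Celine et al. [3] compare the fairness guarantees of different balanced picking sequences, whereas we compare two runs on the same instance.

This paper shows that the effect of the ordering accumulates up to exactly $\lfloor k/2\rfloor$ picks per center and then stops (Theorem 1 and Proposition 1). This also settles the degree of position envy (Corollary 1). Orderings that are rotations of each other differ by at most one pick, while every other pair differs by at least $k/6-1$ picks on some instance (Theorem 2). A random ordering improves the worst-case variation in cost by at most a constant factor (Theorem 3). These results hold the centers fixed, and Section 5 treats their recomputation.

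The upper bound comes from a discrete heat inequality between the two runs. We compare its solutions with the firing counts of the chip-firing game of Anderson et al. [1], in the spirit of the least action principle for sandpiles [7]. The lower bounds simulate that game. All proofs are self-contained.

## 2 THE MODEL

Let $X$ consist of $n$ indexed points of $\mathbb R^d$, not necessarily distinct, divided into groups $X_1,\dots,X_m$ of sizes $n_a$. We are given $k\ge2$ centers $c_1,\dots,c_k$, a vanilla assignment $\phi:X\to[k]$, and fractions $0\le\tau_a\le1/k$ with each $\tau_an_a$ an integer. Center $j$ ranks the points by distance, with ties broken by index. We write $x\prec_j y$ if it prefers $x$.

**Algorithm 1: fair assignment of [9] with ordering $\sigma$**

1. For each group $a$, run $\tau_an_a$ rounds. In a round, the centers in the order $\sigma$ each take their preferred free point of $X_a$.
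2. Assign the remaining points by $\phi$. Call the resulting assignment $\phi_\sigma$.
3. Recompute the center of each cluster.

For $1\le p<\infty$, the costs before and after Step 3 are
$$A(\sigma)=\sum_{x\in X}\|x-c_{\phi_\sigma(x)}\|^p,\qquad R(\sigma)=\sum_{j=1}^k\min_{c\in\mathbb R^d}\sum_{x:\phi_\sigma(x)=j}\|x-c\|^p .$$
These are $p$-th powers of the objective $L_p$ of [9]. Let $\Delta$ be the diameter of the set of points and centers, let $D=\lfloor k/2\rfloor$, and write $z_+=\max(z,0)$.

Fix a group, and consider two runs of $T$ rounds on it. The group has at least $kT$ points. Let $x_{j,t}$ and $y_{j,t}$ be the picks of center $j$ in round $t$ of the first and second run. The **lag** between the runs is the least integer $L\ge0$ such that
$$x_{j,t}\preceq_j y_{j,t+L}\quad\text{and}\quad y_{j,t}\preceq_j x_{j,t+L}\qquad\text{for all } j \text{ and } 1\le t\le T-L .$$
Later picks are worse, so these relations also hold for every larger $L$.

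Let $U_s$ be the set of points taken in the first $s$ rounds of the first run, and define $V_t$ likewise for the second run. Put $N(s,t)=|U_s\setminus V_t|$. The next two lemmas relate the runs. They hold for arbitrary strict rankings, and even if the ordering changes from round to round.

**Lemma 1.** *For $1\le s,t\le T$, we have $2N(s,t)\le N(s-1,t)+N(s,t-1)$.*

*Proof.* Suppose $x_{j,s}\notin V_t$. Then $j$ passed over $x_{j,s}$ in round $t$ of the second run, so $y_{j,t}\prec_jx_{j,s}$. In the first run, $y_{j,t}$ must therefore have been taken before $j$ chose $x_{j,s}$, so $y_{j,t}\in U_s$. Hence
$$N(s,t)-N(s-1,t)=|\{j:x_{j,s}\notin V_t\}|\le|\{j:y_{j,t}\in U_s\}|=N(s,t-1)-N(s,t).\qquad\square$$

A real-valued solution of this inequality can spread without limit. Integrality stops the spreading.

**Lemma 2.** *For $0\le s,t\le T$, we have $N(s,t)=0$ if $t\ge s+D$. Further, $N(t,t)\le D(D+1)/2$.*

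*Proof.* Let $Q=\{-D,\dots,D\}$, with $0$ removed if $k$ is even. Then $Q$ has $k$ elements and they sum to zero. For an integer $h$, define
$$G(h)=\sum_{q\in Q}(q-h)_+ .$$
We have $G(h)\ge\max(0,-kh)$. The second difference $G(h+1)+G(h-1)-2G(h)$ equals $1$ for $h\in Q$ and $0$ otherwise.

We prove $N(s,t)\le G(t-s)$ by induction on $s+t$. On the boundary, $N(0,t)=0\le G(t)$ and $N(s,0)=ks\le G(-s)$. Otherwise, with $h=t-s$, Lemma 1 gives
$$2N(s,t)\le G(h+1)+G(h-1)\le2G(h)+1 .$$
Both $N(s,t)$ and $G(h)$ are integers, so $N(s,t)\le G(h)$. Finally, $G(h)=0$ for $h\ge D$, and $G(0)=D(D+1)/2$. $\square$

## 3 ORDER INVARIANCE OF FRAC$_{OE}$

**Theorem 1.** *For arbitrary strict rankings, the lag between any two runs is at most $\lfloor k/2\rfloor$. Consequently, for every instance and all orderings $\sigma,\sigma'$,*
$$|A(\sigma)-A(\sigma')|\le\tfrac34\,mk^2\Delta^p .$$

*Proof.* Suppose $y_{j,t+D}\prec_jx_{j,t}$ for some $t\le T-D$. Add an abstract point $z$, which center $j$ ranks immediately before $x_{j,t}$ and all other centers rank last. An original point is free at every turn, so no other center picks $z$.

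The second run is unchanged through round $t+D$, because $j$ prefers all its picks in those rounds to $z$. The first run is unchanged until the turn of $j$ in round $t$, when it takes $z$. Thus $z\in U_t\setminus V_{t+D}$ in the enlarged instance, contradicting Lemma 2. By symmetry, the lag is at most $D$.

For the cost, fix a group. Charge $x_{j,t}$ to $y_{j,t+D}$, which is at least as far from $c_j$. This leaves at most $D$ uncharged picks per center. Points left to Step 2 in both runs have the same cost in both. Exactly $|V_T\setminus U_T|=N(T,T)$ points are left in the first run only. So the first run's cost on this group exceeds the second's by at most
$$\bigl(kD+D(D+1)/2\bigr)\Delta^p\le\tfrac34k^2\Delta^p .$$
Sum over the groups and use symmetry. $\square$

The average cost per point therefore varies by only $O(mk^2\Delta^p/n)$ over all $k!$ orderings. We next show that the theorem is tight. Constants in $\Omega_p(\cdot)$ depend only on $p$.

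**Proposition 1.** *For every $k\ge2$ there is an instance in $\mathbb R^2$, with one group and $\tau=1/k$, on which the orderings $(1,\dots,k)$ and $(k,\dots,1)$ have lag exactly $\lfloor k/2\rfloor$. For $k\ge8$, their costs $A$ differ by $\Omega_p(k^2\Delta^p)$.*

All our lower bounds on the lag and on $A$ use the following construction.

**Scripts.** A *script* is a sequence of points, listed in index order. Each point is *near* either one center (a *private* point) or two centers (a *shared* point). It lies at distance $1$ from its near centers and at least $\sqrt3$ from the others. We use two placements.

- Any script fits in $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$. Put $c_j=\sqrt2e_j$, private points at $c_j+e_0$, and shared points at $(c_i+c_j)/2$. Here $\Delta\le\sqrt5$.
- If only consecutive centers share points, the script fits in $\mathbb R^2$. Put $c_j=(2j,0)$, private points at $(2j,1)$, and points shared by $j$ and $j+1$ at $(2j+1,0)$. Here $\Delta\le2k$.

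Given an ordering, we *award* the points as follows. Each center has a counter $w_j$, initially zero. Go through the script and award each point to its near center with the smallest counter, breaking ties by the ordering. Increase that counter by one.

**Lemma 3.** *If every center is awarded at least $T'\le T$ points, then for $t\le T'$ the $t$-th pick of each center is its $t$-th award.*

*Proof.* We use induction over the turns. Let $x$ be the $t$-th award of $j$. Earlier turns took their own awards, so $x$ is free at the $t$-th turn of $j$.

Any $y\prec_jx$ is near $j$ and has a smaller index. If $y$ was awarded to $j$, it has been taken. Otherwise $y$ is the $s$-th award of some $i\ne j$, made when $w_i=s-1$ and $w_j\le t-1$. Then either $s<t$, or $s=t$ and $i$ precedes $j$, so again $y$ has been taken. Hence $j$ picks $x$. $\square$

Suppose a script has length $\ell$, and let $W\in\mathbb Z_{\ge0}^k$ have sum $\ell$. To *close the script at $W$*, choose any $T>2\ell$ and append $T-W_j$ private points for each $j$. This gives one group of $n=kT$ points, and we set $\tau=1/k$. A pick is *far* if the point is not near the center that takes it.

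**Lemma 4.** *Let $w,w'$ be the counters at the end of a script under $\sigma,\sigma'$. After closing at $W$:*

*(a) the lag between $\sigma$ and $\sigma'$ is at least $\max_j|w_j-w'_j|$;*

*(b) under $\sigma$, the number of far picks is at least $\sum_j(W_j-w_j)_+$ and at most $k\max_j(W_j-w_j)$;*

*(c) under $\sigma$, if $W_j\ge w_j$, then no point near $j$ is free after round $T-(W_j-w_j)$.*

*Proof.* Under $\sigma$, center $j$ is awarded $T_j=T-W_j+w_j>\ell$ points in total. By Lemma 3, all points of the original script go to their awardees within $\ell$ rounds, and the first appended point of $j$ is its pick number $w_j+1$. Under $\sigma'$, that point is its pick number $w'_j+1$. This gives (a).

It also follows that the only near points $j$ can receive are its $T_j$ awards, which gives the lower bound in (b). Lemma 3 with $T'=\min_jT_j$ gives the upper bound. For (c), center $j$ takes a near point whenever one is free, and the points near $j$ that were awarded to others are gone after round $\ell$. $\square$

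For two orderings, write $\delta=w-w'$. Private points do not change $\delta$. A *transfer from $j$ to $i$* lowers $\delta_j$ by one and raises $\delta_i$ by one. Define
$$\kappa(i,j)=\mathbb I(j\text{ precedes }i\text{ in }\sigma)+\mathbb I(i\text{ precedes }j\text{ in }\sigma').$$

**Lemma 5.** *Whatever the current counters, if $\delta_j-\delta_i\ge\kappa(i,j)$, a transfer from $j$ to $i$ can be made by appending private points of $i,j$ and one point shared by them.*

*Proof.* Append private points until $w_j-w_i=\mathbb I(j\text{ precedes }i\text{ in }\sigma)$, and then append the shared point. Under $\sigma$ it is awarded to $i$. Under $\sigma'$ it is awarded to $j$, since just before it
$$w'_i-w'_j=\delta_j-\delta_i-(w_j-w_i)\ge\mathbb I(i\text{ precedes }j\text{ in }\sigma').\qquad\square$$

*Proof of Proposition 1.* For $\sigma=(1,\dots,k)$ and its reverse $\sigma'$, we have $\kappa(i,i+1)=0$. Start with the empty script. While some $i$ has $\delta_{i+1}\ge\delta_i$, transfer from $i+1$ to $i$.

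Each transfer lowers $\sum_jj\delta_j$ by one. Also $|\delta_j|\le D$ throughout, by Lemma 4(a) and Theorem 1. So the process stops, with $\delta_1>\dots>\delta_k$. These are $k$ distinct integers in $[-D,D]$ with sum zero, so they form the set $Q$. In particular, $\delta_j=D+1-j$ for $j\le D$.

Close the script at $W=w$ and use the planar placement. By Lemma 4(a), the lag is $D$. By Lemma 4(b), $A(\sigma)=n$.

Let $r=\lfloor D/4\rfloor$, so that $\delta_j\ge2r$ for $j\le2r$. By Lemma 4(c) applied to $\sigma'$, no point near centers $1,\dots,2r$ is free during the last $2r$ rounds. In each of these rounds, each of the centers $1,\dots,r$ picks at distance at least $2r+2$. Every other pick costs at least $1$. Therefore, for $k\ge8$,
$$A(\sigma')-A(\sigma)\ge2r^2\bigl((2r+2)^p-1\bigr)=\Omega_p(k^2\Delta^p).\qquad\square$$

**Corollary 1.** *For $k\ge2$ agents with nonnegative additive utilities and tie-breaking independent of the ordering, the degree of position envy of round-robin, maximized over the number of goods, is exactly $\lfloor k/2\rfloor$.*

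*Proof.* Add worthless goods, ranked last, until $k$ divides the number of goods. By Theorem 1, an agent's bundle in one run is worth at least her bundle in the other run without its first $D$ picks.

Conversely, take the rankings of Proposition 1. The points near center $1$ in the unclosed script form a prefix of its ranking. Let agent $1$ value these at $1$ and all other goods at $0$. Her two bundles differ in value by $\delta_1=D$, so removing $D-1$ goods does not suffice. A small perturbation makes her utilities strictly decreasing along her ranking and preserves this. $\square$

**Remark.** Copying a script into $m$ groups multiplies its cost gap by $m$, so the dependence on $m$ is also tight. For $p=1$, the centers can also be made the unique vanilla optimum. Add a group with $n+1$ copies of each center and $\tau=1/k$, which contributes $0$ to every $A(\sigma)$. An optimal vanilla solution costs at most $n$, so it has a distinct center at some distance $\varepsilon_j<1$ from each $c_j$. Relative to $c_1,\dots,c_k$, it pays $(n+1)\sum_j\varepsilon_j$ and saves at most $n\max_j\varepsilon_j$. Thus every $\varepsilon_j=0$.

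## 4 PRESCRIBED AND RANDOM ORDERINGS

Proposition 1 uses two opposite orderings. We now show that exchanging two adjacent centers is already as bad, up to a constant factor.

**Theorem 2.** *If $\sigma'$ is a cyclic rotation of $\sigma$, their lag is at most $1$ on every instance. Otherwise, there is an instance in $\mathbb R^{k+1}$, with one group and $\tau=1/k$, on which their lag is at least $k/6-1$.*

The key step shows that a single inverted pair can drive chip-firing on all the centers.

**Lemma 6.** *Let $\sigma,\sigma'$ both begin with center $1$, with $2$ before $3$ in $\sigma$ and $3$ before $2$ in $\sigma'$. Let $\{1,2,3\}\subseteq K\subseteq[k]$, and start from any counters with $\delta_j\in\{0,1\}$ for $j\in K$. Then there is a script after which $\delta$ takes no value more than three times on $K$. It involves only centers in $K$, and its shared points involve only the pairs $\{1,j\}$ and $\{2,3\}$.*

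*Proof.* Consider only centers in $K$, and call $\delta_j$ the *level* of $j$. We have $\kappa(1,j)=\kappa(j,1)=1$ and $\kappa(2,3)=0$. So Lemma 5 permits two moves.

- *Swap:* center $1$ exchanges levels with a center on an adjacent level.
- *Fire:* if $2$ and $3$ are both on level $v$, they move to $v+1$ and $v-1$.

We maintain the invariant that the occupied levels form an interval, and that each of them except the lowest and highest holds at least two centers. This holds initially, and swaps do not change the number of centers on any level.

Suppose a level $v$ holds at least four centers. We first bring center $2$ there. If it is on a level $h\ne v$, let $h'$ be the next level from $h$ toward $v$. Walk center $1$ to $h'$ by swaps with centers other than $2$. A partner always exists, because every level entered is occupied, and $h$ is entered only if it lies strictly between two occupied levels. Then swap $1$ with $2$, which moves $2$ to $h'$. Repeat until $2$ is on level $v$.

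Bring center $3$ to level $v$ in the same way, using neither $2$ nor $3$ as a partner during the walks. This is possible because center $2$ is on a level holding at least four centers.

Now fire. Level $v$ keeps at least two centers, so the invariant survives, and $\sum_{j\in K}\delta_j^2$ increases by $2$. This sum is bounded, since the levels form an interval and $\sum_{j\in K}\delta_j$ is fixed. So the process ends, with at most three centers on each level. $\square$

For any ordering $\sigma$, let $\bar\sigma$ be its rotation beginning with $1$. Let $\chi_j=\mathbb I(j\text{ precedes }1\text{ in }\sigma)$. We use the following observation.

> **Rotation rule.** The awards under $\sigma$ equal the awards under $\bar\sigma$ with initial counters $-\chi$. The *rotated counters* are always $w-\chi$.

Indeed, comparisons between centers with equal $\chi$ are unaffected. If $\chi_i=1$ and $\chi_j=0$, then $i$ wins under $\sigma$ exactly when $w_i\le w_j$. It wins under $\bar\sigma$ exactly when $w_i-1<w_j$, which is the same condition.

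*Proof of Theorem 2.* For rotations we use the standard monotonicity of picking sequences (cf. [4]). Suppose the sets of taken points in two runs satisfy $S\subseteq S'$, and the same center picks next in both. Its pick outside $S$ is at least as good as its pick outside $S'$. The former either lies in $S'$ or equals the latter, so the inclusion persists.

Write $\sigma=\alpha\beta$ and $\sigma'=\beta\alpha$. The turns of the first run are $\alpha$ followed by an initial segment of the turns of the second. Monotonicity gives $y_{j,t}\preceq_jx_{j,t}$ for $j$ in $\beta$, and $y_{j,t}\preceq_jx_{j,t+1}$ for $j$ in $\alpha$. By symmetry, the lag is at most $1$.

Otherwise, label the centers so that $\sigma$ begins with $1$. Since $\bar\sigma'\ne\sigma$, these two orderings disagree on some pair, which we label $2,3$ as in Lemma 6. The difference of the rotated counters is $w-w'+\chi'$, which initially lies in $\{0,1\}^k$. Apply Lemma 6 with $K=[k]$.

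This difference now takes at least $k/3$ distinct values. So the largest and smallest entries of $w-w'$ differ by at least $k/3-2$. Close the script at $w$ and apply Lemma 4(a). $\square$

FRAC$_{OE}$ draws its ordering after the instance is fixed, so a lower bound for it needs one script that works for many orderings. We obtain this by first erasing, on half of the centers, every relevant feature of the ordering except one bit.

**Theorem 3.** *For every $k\ge6$ there is an instance in $\mathbb R^{k+1}$, with one group, $\tau=1/k$ and $\Delta\le\sqrt5$, such that for uniformly random $\sigma$ each of the events*
$$A(\sigma)\le n+5^{p/2}k,\qquad A(\sigma)\ge n+(3^{p/2}-1)\Bigl(\frac{(k-6)^2}{96}-k\Bigr)$$
*has probability at least $1/4$. For fixed $p$ and large $k$, the standard deviation of $A(\sigma)$ is therefore $\Omega_p(k^2\Delta^p)$.*

*Proof.* Let $K=\{1,\dots,\lceil k/2\rceil\}$, and call the other $D$ centers *sinks*. Let $E$ be the event that at most $D$ centers precede $1$. Split $E$ into $E^+$ and $E^-$ according to whether or not $2$ precedes $3$ in $\bar\sigma$. The position of $1$ is independent of $\bar\sigma$, so each part has probability $(D+1)/2k\ge1/4$.

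*Erasing.* We keep the rotated counters in the form $B-b$, where $B$ does not depend on $\sigma$ and $b\in\{0,1\}^k$. Initially $B=0$ and $b=\chi$. Say that $j$ holds a *token* if $b_j=1$. A private point of $j$ increases $B_j$ by one. Center $1$ wins all ties under $\bar\sigma$, which gives two operations.

- *Pull from $j$.* Append private points until $B_1=B_j$. Append a point shared by $1$ and $j$, and increase $B_1$ by one. Center $1$ wins this point unless $(b_1,b_j)=(0,1)$. In that case the token moves from $j$ to $1$, and otherwise $b$ is unchanged.
- *Push to $j$.* Append private points until $B_1=B_j+1$. Append a point shared by $1$ and $j$, and increase $B_j$ by one. Center $j$ wins this point unless $(b_1,b_j)=(1,0)$. In that case the token moves from $1$ to $j$, and otherwise $b$ is unchanged.

For each $j\in K\setminus\{1\}$ in turn, pull from $j$ and then push to every sink. Center $1$ starts without a token. On $E$ there are at most $D$ tokens, so whenever center $1$ holds one, some sink is empty and a push succeeds. Thus, on $E$, the set $K$ ends with no tokens.

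*Amplifying.* Fix two reference orderings as in Lemma 6, and start both from the counters $B$. Append the script given by that lemma. Let $W,W'$ be the final counters of the reference orderings, and let $\delta=W-W'$. The entries of $\delta$ sum to zero, and
$$\sum_j|\delta_j|\ge\sum_{r\ge1}\bigl(|K|-3(2r-1)\bigr)_+\ge\int_1^\infty(|K|+3-6r)_+\,dr\ge\frac{(k-6)^2}{48}.$$

The awards in this part depend only on the rotated counters in $K$ and on the order of $2,3$ in $\bar\sigma$. So the final unrotated counters are $w=W-b+\chi$ on $E^+$, and $w=W'-b+\chi$ on $E^-$.

*Closing.* The entries of $W$ are nonnegative and sum to the length of the script, so we may close at $W$. On $E^+$, Lemma 4(b) gives at most $k$ far picks. On $E^-$, it gives at least
$$\sum_j(\delta_j-1)_+\ge\tfrac12\sum_j|\delta_j|-k\ge\frac{(k-6)^2}{96}-k$$
far picks. A far pick costs between $3^{p/2}$ and $5^{p/2}$, and every other pick costs $1$. $\square$

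## 5 RECOMPUTED CENTERS

The cost $R$ depends on which points share a cluster, and not only on their distances to the old centers. It needs an additional assumption.

**Proposition 2.** *For every $\varepsilon>0$ there are arbitrarily large instances in $\mathbb R^2$, with $k=m=2$ and $\Delta\le3$, in which $R(\sigma)\le\varepsilon n$ and $R(\sigma')\ge n$.*

*Proof.* We may assume $\varepsilon<1$. Let $c_1=(-1,0)$, $c_2=(1,0)$ and $\tau_1=\tau_2=1/2$. The first group has $2T$ points, alternating between $(0,1)$ and $(0,-1)$ in index order. The second has $T$ points at $(-\varepsilon,1)$ and $T$ at $(\varepsilon,-1)$.

Center $1$ always takes the points at $(-\varepsilon,1)$, and whichever center picks first takes those at $(0,1)$. So each cluster consists of $T$ points at each of two locations. These locations are $\varepsilon$ apart under $\sigma=(1,2)$, and at least $2$ apart under $\sigma'=(2,1)$. $\square$

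For sampled data, the clusters themselves are almost independent of the ordering.

**Theorem 4.** *Fix $d\ge2$, $k$, $m$, $p$ and $\eta,M>0$. Draw $n$ points independently from densities bounded by $M$ on the unit ball. With probability at least $1-1/n$, the following holds for all group labels, all $\boldsymbol\tau$, all centers in the ball at pairwise distance at least $\eta$, and all $\sigma,\sigma'$. The assignments $\phi_\sigma,\phi_{\sigma'}$ differ on $O(n^{2/3}\log n)$ points, and $|R(\sigma)-R(\sigma')|=O(n^{2/3}\log n)$.*

*Proof.* Assume $n$ is large, and let $\varepsilon=n^{-2/3}$. A *cell* of a pair of centers is the part of the ball on which $\lfloor\|x-c_i\|/\varepsilon\rfloor$ and $\lfloor\|x-c_j\|/\varepsilon\rfloor$ take given values.

We first show that, with the stated probability, every cell of every admissible pair has $O(\log n)$ points. Round the two centers to points $c,c'$ of an $\varepsilon$-net, so that $\|c-c'\|\ge\eta/2$. The cell lies in one of polynomially many fixed subsets of the ball on which $\|x-c\|^2$ and $\|x-c'\|^2$ each vary by $O(\varepsilon)$.

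Write $x-c=(u,v)\in\mathbb R\times\mathbb R^{d-1}$, with the first axis pointing to $c'$. The difference of the two squared distances is affine in $u$ with slope at least $\eta$, so $u$ varies by $O(\varepsilon)$. Then $\|v\|^2$ varies by $O(\varepsilon)$, and $\|v\|$ by $O(\sqrt\varepsilon)$. The set therefore has volume $O(\varepsilon^{3/2})=O(1/n)$. A Chernoff bound and a union bound prove the claim.

Now fix a group and centers $i\ne j$. We count the points $x=x_{i,s}=y_{j,t}$, of which there is at most one for each $s$. If $2\le s\le T-2D$, then Lemma 2 gives $t\le s+D$. The point $x$ was free throughout round $s-1$ of the first run. Together with Theorem 1, this gives
$$x_{j,s-1}\prec_j x\preceq_j x_{j,s+2D}.$$

For each center $h$, the function $f_h(s)=\lfloor\|x_{h,s}-c_h\|/\varepsilon\rfloor$ is nondecreasing and takes $O(1/\varepsilon)$ values. So all but $O(k/\varepsilon)$ rounds $s$ satisfy $2\le s\le T-2D$ and $f_j(s-1)=f_j(s+2D)$. For those rounds, $x$ lies in the cell indexed by $(f_i(s),f_j(s))$. By monotonicity there are only $O(1/\varepsilon)$ such cells, so the count is $O(\varepsilon^{-1}\log n)$.

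By Lemma 2, at most $D(D+1)$ points of the group are picked in exactly one run. Points picked in neither run are assigned by $\phi$ in both. Summing over groups and pairs proves the first statement.

Finally, the recomputed centers for one ordering can be taken in the unit ball. Using them for the other ordering adds at most $2^p$ for each point that changes cluster. $\square$

## 6 DISCUSSION

The center invariance observed in [9] holds on every instance before the centers are recomputed, up to an additive term of tight order $mk^2\Delta^p$. It survives their recomputation, up to $o(n)$, for sampled data with separated centers. The underlying bound of $\lfloor k/2\rfloor$ picks uses only rankings, and it applies to any two picking sequences that give every agent one turn per round. We leave open whether Theorem 3 holds in a fixed dimension, and whether the exponent $2/3$ in Theorem 4 can be lowered.

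## REFERENCES

[1] Richard Anderson, László Lovász, Peter Shor, Joel Spencer, Éva Tardos, and Shmuel Winograd. 1989. Disks, Balls, and Walls: Analysis of a Combinatorial Game. *American Mathematical Monthly* 96, 6, 481–493.

[2] Suman Bera, Deeparnab Chakrabarty, Nicolas Flores, and Maryam Negahbani. 2019. Fair Algorithms for Clustering. *Advances in Neural Information Processing Systems* 32.

[3] Karen Frilya Celine, Warut Suksompong, and Sheung Man Yuen. 2025. Comparing the Fairness of Recursively Balanced Picking Sequences. *arXiv:2512.17604*.

[4] Mithun Chakraborty, Ulrike Schmidt-Kraepelin, and Warut Suksompong. 2021. Picking Sequences and Monotonicity in Weighted Fair Division. *Artificial Intelligence* 301.

[5] Moses Charikar, Alireza Haqi, Jabari Hastings, Yichen Huang, and Prasanna Ramakrishnan. 2026. Sublinear Metric Distortion for Matching. *arXiv:2611.05777*.

[6] Flavio Chierichetti, Ravi Kumar, Silvio Lattanzi, and Sergei Vassilvitskii. 2017. Fair Clustering Through Fairlets. *Advances in Neural Information Processing Systems* 30.

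[7] Anne Fey, Lionel Levine, and Yuval Peres. 2010. Growth Rates and Explosions in Sandpiles. *Journal of Statistical Physics* 138, 143–159.

[8] Shivam Gupta, Ganesh Ghalme, Narayanan C. Krishnan, and Shweta Jain. 2021. Efficient Algorithms for Fair Clustering with a New Fairness Notion. *arXiv:2109.00708*.

[9] Shivam Gupta, Ganesh Ghalme, Narayanan C. Krishnan, and Shweta Jain. 2023. Group Fair Clustering Revisited – Notions and Efficient Algorithm: Extended Abstract. In *Proc. of AAMAS 2023*.

[10] Bala Kalyanasundaram and Kirk Pruhs. 1993. Online Weighted Matching. *Journal of Algorithms* 14, 3, 478–488.

[11] Ryoga Mahara, Ryuhei Mizutani, Taihei Oki, and Tomohiko Yokoyama. 2024. Position Fair Mechanisms Allocating Indivisible Goods. *arXiv:2409.06423*.
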